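\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newenvironment{remark}{\par\smallskip\noindent\textit{Remark: }}{\par\smallskip}

\newcommand{\calB}{\mathcal{B}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calJ}{\mathcal{J}}
\newcommand{\calQ}{\mathcal{Q}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\Fq}{\mathbb{F}_q}

\begin{document}

\title{A Short Proof of the Capacity of Symmetric Private Information Retrieval with Colluding Servers and Adversaries}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider zero-error, perfectly private symmetric private information retrieval (SPIR) of one of $K\ge2$ files replicated at $N$ servers. Up to $T\ge1$ servers collude, up to $E$ are tapped, and up to $B$ have their answers overwritten. Let $M=\max(T,E)$ and suppose $N>2B+M$. Wang and Skoglund showed that the capacity is $1-\frac{2B+M}{N}$ when the servers' common randomness is at least $\frac{M}{N-2B-M}$ times the file size, and zero otherwise. We give a short, self-contained proof that treats their three adversary models together. The scheme is theirs, and the simplification is in the converse. Once the queries are fixed at an arbitrary value, the answers are directly seen to form a ramp secret sharing of the requested file. A single application of subadditivity then gives an inequality which, used once, bounds the download and, used $M$ times, bounds the common randomness. Han's inequality is not needed, and the answers are not assumed to have equal sizes.
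\end{abstract}

\section{Introduction}
Private information retrieval (PIR) lets a user read a record from remote servers while hiding which record is being read~\cite{CGKS}. In its symmetric version (SPIR), introduced in~\cite{GIKM}, the servers are protected too: the user must come away with that record and nothing else. This requires the servers to share a secret random string.

For long files the natural measure of efficiency is the capacity, the best ratio of file size to download. Sun and Jafar determined it for PIR~\cite{SJ-PIR} and SPIR~\cite{SJ-SPIR}, and Banawan and Ulukus for PIR with colluding and Byzantine servers~\cite{BU}. Wang and Skoglund~\cite{WS} found both the capacity and the least common randomness for SPIR with $T$ colluding servers against a Byzantine adversary (T-BSPIR), an eavesdropper (T-ESPIR), or an adversary with both abilities (T-BESPIR).

The converse in~\cite{WS} builds on~\cite{SJ-SPIR}. Three lemmas relate conditional entropies of the answers under different conditionings and file indices, and a fourth concerns decoding. Two chains of entropy inequalities follow, each averaged over sets of servers by Han's inequality. The same method is used for vanishing error in~\cite{WSS} and for linear schemes on coded storage in~\cite{HFLH}. It is extended to arbitrary collusion and eavesdropping patterns, by linear programming, in~\cite{CLK}.

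A second approach, the closest to ours, is due to Song and Hayashi~\cite{SH}. They turn an SPIR scheme into a secret sharing scheme by fixing well-chosen values of the user's randomness and of the other files, and then invoke a known bound on share sizes. Their theorem allows imperfect privacy and general access structures. Their model has unresponsive servers instead of adversaries, and measures cost by alphabet size instead of entropy.

In this paper we prove the results of~\cite{WS} from the definitions; they are stated together as Theorem~\ref{thm:main}. The converse has two steps. First, \emph{every} value of the queries yields a secret sharing of the requested file (Lemma~\ref{lem:share}). The reason is that any $T$ queries which can be sent for file~1 can also be sent for file~2, in which case their answers must hide file~1. This step involves no entropy calculation. Second, a single inequality (Lemma~\ref{lem:key}) gives both bounds by the pigeonhole principle.

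Several ingredients are borrowed. The scheme is that of~\cite{WS}, and the idea of fixing the queries is from~\cite{SH}. The informal reason why $T$ answers are useless is explained in~\cite{WSS}, which also bounds the entropy of the answers by that of one file plus the common randomness, as we do at the end. The treatment of overwritten answers is the usual minimum-distance argument, as in~\cite{BU,WS}. Bounds on share size and dealer randomness for ramp secret sharing are classical~\cite{BM,JM,BDV}, and Lemma~\ref{lem:key} is a conditional form of the standard share-size argument. Our contribution is the short route through these ideas. None of the cited results is used without proof.

\section{Model}
\subsection{Notations}
We write $[1:N]=\{1,\dots,N\}$ and $X_{\calJ}=(X_n)_{n\in\calJ}$. All random variables are discrete. The parameters are integers $K\ge2$, $1\le T\le N$, $0\le E\le N$ and $B\ge0$, and we put
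\[
M=\max(T,E),\qquad d=N-2B-M .
\]

\subsection{Problem Description}
The model is that of~\cite{WS}, with the conventions on overwritten answers that are spelled out in~\cite{WSS}.

\smallskip\noindent{\bf Database:}
Each of $N$ nodes (servers) holds $W=(W_1,\dots,W_K)$. The files are independent and uniform on $\Fq^L$, so each has entropy $\ell=L\log q>0$. The list of files other than $W_k$ is $W_{\bar k}$.

\smallskip\noindent{\bf User queries:}
The requested index $\kappa$ is uniform on $[1:K]$. When $\kappa=k$, node $n$ is sent $Q_n^{[k]}$. The array $\calQ=(Q_n^{[k]})_{n,k}$ is a function of the user's private randomness $U$.

\smallskip\noindent{\bf Node common randomness:}
The nodes share a random variable $S$ that the user does not see. The variables $\kappa,U,W,S$ are mutually independent.

\smallskip\noindent{\bf Node answers:}
Node $n$ computes its \emph{authentic} answer
\[
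A_n^{[k]}=g_n(Q_n^{[k]},W,S),
\]
where $g_n$ is an arbitrary function fixed by the scheme.

\smallskip\noindent{\bf Adversary:}
The adversary may overwrite at most $B$ answers, on the basis of the traffic it observes and its own independent coins. The user receives the resulting word $\tilde A_{[1:N]}^{[k]}$. In T-BESPIR the adversary observes the traffic of $E$ nodes, and T-ESPIR is the case $B=0$. In T-BSPIR it observes all traffic, but the database need not be hidden from it, so there we set $E=0$.

\smallskip\noindent{\bf Requirements:}
Whatever the adversary does, the user must recover $W_k$ from $k$, $\calQ$ and $\tilde A_{[1:N]}^{[k]}$ with zero error. Moreover, for all $k$ and all node sets with $|\calT|=T$ and $|\calE|\le E$,
\begin{align}
I(\kappa\,;\,Q_{\calT}^{[\kappa]},A_{\calT}^{[\kappa]},W,S)&=0, \label{eq:user}\\
I(W_{\bar k}\,;\,\tilde A_{[1:N]}^{[k]},\calQ)&=0, \label{eq:data}\\
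I(W\,;\,Q_{\calE}^{[k]},A_{\calE}^{[k]})&=0. \label{eq:eve}
\end{align}
These are user-privacy, database-privacy, and privacy against the eavesdropper. In~\cite{WS}, \eqref{eq:data} is written as $I(W_{\bar\kappa};\tilde A_{[1:N]}^{[\kappa]},\calQ,\kappa)=0$. The two forms are equivalent because $W_{\bar\kappa}$ is independent of $\kappa$.

\begin{definition}
The rate and the secrecy rate of a scheme are
\[
R=\frac{\ell}{\sum_{n=1}^N H(A_n^{[k]})},\qquad \rho=\frac{H(S)}{\ell}.
\]
\end{definition}
By~\eqref{eq:user}, $R$ does not depend on $k$.

\begin{definition}
The capacity $C(\rho_0)$ is the supremum of $R$ over all schemes, of any file length, with $\rho\le\rho_0$. It is $0$ if there is no such scheme.
\end{definition}

\section{Main Result}
\begin{theorem}[Wang and Skoglund~\cite{WS}]\label{thm:main}
Let $K\ge2$, $T\ge1$ and $M=\max(T,E)$. In each of the three problems, if $N>2B+M$, then
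\[
C(\rho_0)=
\begin{cases}
1-\dfrac{2B+M}{N}, & \text{if }\rho_0\ge\dfrac{M}{N-2B-M},\\[2mm]
0, & \text{otherwise.}
\end{cases}
\]
If $N\le 2B+M$, no scheme exists.
\end{theorem}

\begin{remark}
For T-BSPIR ($E=0$) this is Theorem~1 of~\cite{WS}, and for T-ESPIR ($B=0$) it is Theorem~2. The general case is the result of Section~VI-A there. The abstract of~\cite{WS} has an extra $2B$ in the numerator of the randomness threshold. The correct value is the one above, which is also the one stated in the body of that paper.
\end{remark}

\section{T-BSPIR, T-ESPIR and T-BESPIR}
\subsection{Achievability}\label{sec:achieve}
Let $d\ge1$. We verify that the Reed--Solomon scheme of~\cite{WS} has $R=d/N$ and $\rho=M/d$. After grouping symbols into an extension field if necessary, assume $q\ge N$ and take $L=d$.

Fix distinct $\lambda_1,\dots,\lambda_N\in\Fq$. For $x\in\Fq^M$ and $y\in\Fq^d$, let $c_n(x,y)$ be the value at $\lambda_n$ of the polynomial
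\[
\sum_{j=1}^{M}x_j t^{j-1}+\sum_{i=1}^{d}y_i t^{M+i-1}.
\]
Its degree is less than $N-2B$. Polynomial interpolation gives two facts.
\begin{itemize}
\item[(i)] Any $N-2B$ of the values $c_n(x,y)$ determine $(x,y)$.
\item[(ii)] If $y$ is fixed and $x$ is uniform, then any $M$ of these values are jointly uniform.
\end{itemize}
Both hold coordinate by coordinate when the $x_j$ and $y_i$ are vectors.

View $W$ as a vector in $\Fq^{Kd}$, and let $e^{[k]}$ be the list of the $d$ unit vectors that select the symbols of $W_k$. Let $U=(U_1,\dots,U_M)$ consist of independent uniform vectors in $\Fq^{Kd}$, and let $S$ be uniform on $\Fq^M$. The queries and answers are
\begin{align*}
Q_n^{[k]}&=c_n(U,e^{[k]}),\\
A_n^{[k]}&=\langle Q_n^{[k]},W\rangle+c_n(S,0)=c_n(X,W_k),
\end{align*}
where $X_j=\langle U_j,W\rangle+S_j$. Since $S$ acts as a one-time pad, $X$ is uniform and independent of $(U,W)$.

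\emph{Decoding.} Two codewords within Hamming distance $B$ of the received word agree in at least $N-2B$ positions. By~(i), the received word therefore determines $W_k$.

\emph{User-privacy.} By~(ii), $Q_{\calT}^{[\kappa]}$ is uniform given $(\kappa,W,S)$. So $\kappa$ is independent of $(Q_{\calT}^{[\kappa]},W,S)$, which determines $A_{\calT}^{[\kappa]}$.

\emph{Database-privacy.} The pair $(\tilde A_{[1:N]}^{[k]},\calQ)$ is a function of $U$, $X$, $W_k$ and the adversary's coins, even if the adversary observes all traffic. These are jointly independent of $W_{\bar k}$.

\emph{Eavesdropper.} By~(ii), $A_{\calE}^{[k]}$ is uniform given $(U,W)$. So $W$ is independent of $(U,A_{\calE}^{[k]})$, which determines $Q_{\calE}^{[k]}$.

A file has $d$ symbols, each answer is one uniform symbol, and $S$ has $M$ symbols. Hence $R=d/N$ and $\rho=M/d$.

\subsection{Converse}\label{sec:converse}
Take any scheme. We show that $d\ge1$, $R\le d/N$ and $\rho\ge M/d$.

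Fix any value $v=(v_n^{[k]})_{n,k}$ that $\calQ$ takes with positive probability, and put
\[
Y_n=g_n(v_n^{[1]},W,S),\qquad Y=Y_{[1:N]}.
\]
These are the authentic answers when $\calQ=v$ and file~1 is requested. They are functions of $(W,S)$ alone. Thus \emph{conditioning on an event determined by $\calQ$ does not change the joint distribution of $(W,Y)$}. Also, the adversary may stay idle, so~\eqref{eq:data} holds for the authentic answers.

\begin{lemma}\label{lem:share}
The answers $Y$ have the following properties.
\begin{itemize}
\item[(a)] $Y$ is independent of $W_{\bar 1}$.
\item[(b)] If $|\calJ|=M$, then $Y_{\calJ}$ is independent of $W_1$.
\item[(c)] If $|\calH|\ge N-2B$, then $Y_{\calH}$ determines $W_1$.
\end{itemize}
\end{lemma}

\noindent{\it Proof:}
(a) Take $k=1$ in~\eqref{eq:data} and condition on $\calQ=v$.

(b) If $M=E$, take $k=1$ and $\calE=\calJ$ in~\eqref{eq:eve}, and condition on $Q_{\calJ}^{[1]}=v_{\calJ}^{[1]}$. If $M=T$, then $Q_{\calJ}^{[2]}$ and $Q_{\calJ}^{[1]}$ have the same distribution by~\eqref{eq:user}, so the event $Q_{\calJ}^{[2]}=v_{\calJ}^{[1]}$ has positive probability. On this event $A_{\calJ}^{[2]}=Y_{\calJ}$. Take $k=2$ in~\eqref{eq:data} and condition on it.

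(c) Let $(w,s)$ and $(w',s')$ be possible values of $(W,S)$ whose answer words $y,y'$ agree on $\calH$. Split the nodes outside $\calH$ into sets $\calB_1,\calB_2$ of size at most $B$. Let $z$ equal $y'$ on $\calB_1$ and $y$ elsewhere. An adversary that simply writes constants turns $y$ into $z$ by overwriting $\calB_1$, and $y'$ into $z$ by overwriting $\calB_2$. In both cases the user decodes from $(v,z)$ without error, so $w_1=w_1'$.
\hfill$\Box$

\smallskip
If $d\le0$, then (b) and (c) apply to the same set of $M$ nodes, which is impossible since $\ell>0$. Hence $d\ge1$.

\begin{lemma}\label{lem:key}
If $\calJ$ and $\calD$ are disjoint node sets with $|\calJ|\le M$ and $|\calD|=d$, then
\begin{equation}
\sum_{n\in\calD}H(Y_n\mid Y_{\calJ})\ge\ell. \label{eq:key}
\end{equation}
\end{lemma}

\noindent{\it Proof:}
Enlarging $\calJ$ outside $\calD$ cannot increase the sum, so assume $|\calJ|=M$. Then $|\calJ\cup\calD|=N-2B$, and
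\[
\ell=H(W_1\mid Y_{\calJ})\le H(Y_{\calD}\mid Y_{\calJ})\le\sum_{n\in\calD}H(Y_n\mid Y_{\calJ})
\]
by (b), (c) and subadditivity, in that order.
\hfill$\Box$

\smallskip
\subsubsection{The proof for $R\le d/N$}
Take $\calJ=\emptyset$ in~\eqref{eq:key}. The $d$ smallest of the $N$ numbers $H(Y_n)$ sum to at least $\ell$, so all $N$ sum to at least $N\ell/d$. Since $H(Y_n)=H(A_n^{[1]}\mid\calQ=v)$ and $v$ was arbitrary,
\[
\sum_{n=1}^N H(A_n^{[1]})\ge\sum_{n=1}^N H(A_n^{[1]}\mid\calQ)\ge\frac{N\ell}{d}.
\]

\subsubsection{The proof for $\rho\ge M/d$}
Whenever $|\calJ|<M$, at least $d$ nodes lie outside $\calJ$, and by~\eqref{eq:key} one of them has $H(Y_n\mid Y_{\calJ})\ge\ell/d$. Start from the empty set and add such a node $M$ times. This gives a set $\calJ$ of size $M$ with $H(Y_{\calJ})\ge M\ell/d$. By Lemma~\ref{lem:share},
\begin{align*}
\ell+H(Y_{\calJ})&\overset{\text{(b)}}{=}H(W_1,Y_{\calJ})\overset{\text{(c)}}{\le}H(Y)\\
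&\overset{\text{(a)}}{=}H(Y\mid W_{\bar1})\le\ell+H(S).
\end{align*}
The last step holds because, given $W_{\bar1}$, the word $Y$ is a function of $(W_1,S)$. Hence $H(S)\ge M\ell/d$. This holds for every scheme, whatever its rate, so no scheme has $\rho<M/d$. Theorem~\ref{thm:main} is proved.
\hfill$\Box$

\section{Discussion}
\subsection{Comparison with Earlier Proofs}
Lemma~\ref{lem:share}(b) takes the place of Lemmas~3--5 of~\cite{WS}. It also shows how little of user-privacy the converse needs: any $T$ queries that are possible for file~1 must be possible for file~2, and their probabilities are irrelevant. Compared with~\cite{SH}, no special value of the queries or of the other files has to be selected, and no secret sharing bound is imported. Because every $v$ works, the download bound averages to a bound on entropies, as the definition of rate in~\cite{WS} requires.

The converse in~\cite{WS} bounds $\ell$ by a \emph{difference} of two joint entropies, and needs Han's inequality to compare them. In the Byzantine case it then passes from $N-2B$ answers to $N$ by treating all answers as equal in size. Inequality~\eqref{eq:key} bounds $\ell$ by a \emph{sum} of single-answer entropies over any $d$ of the $N$ nodes, so neither step arises.

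\subsection{T-EPIR}
When $E\ge T$, Theorem~\ref{thm:main} remains true if database-privacy~\eqref{eq:data} is not required. Parts (b) and (c) of Lemma~\ref{lem:share} then make no use of~\eqref{eq:data}, and part~(a) is needed only in the last display of the converse. In this case the proof of~(b) shows that $Y_{\calJ}$ is independent of all of $W$, so that display can be replaced by
\[
H(Y_{\calJ})=H(Y_{\calJ}\mid W)\le H(S).
\]
For $B=0$ this recovers the T-EPIR capacity $1-E/N$ obtained for $E\ge T$ in Section~VI-B of~\cite{WS}.

\end{document}
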